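# Sharp and Parameter-Uniform Condition Number Estimates for the Quasi-static Darwin Model at Low Frequencies

Claude

*Autonomous unpublished manuscript*

**This study gives two-sided condition number estimates for the finite element Darwin model and its augmented system. The main result is that three real positive definite blocks precondition the augmented system to a condition number of at most 30, for any mesh and materials, when $\omega\le\omega_1/2$. Here $\omega_1$ is an explicitly defined eigenfrequency. For piecewise constant conductivities with a Lipschitz layout and quasi-uniform meshes, $\omega_1$ is bounded below independently of the mesh size and the conductivity values. A resonance-dependent estimate covers all frequencies. We also show that the usual diagonally scaled augmented system is stable as $\omega\to0$ if and only if no conductor is floating. Under the same layout and mesh assumptions, at most one additional unknown per subdomain gives a condition number of exact order $h^{-2}$, uniformly in the conductivities and in low frequencies.**

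***Index Terms*—Augmented system, condition number, Darwin model, floating conductor, nearly singular system, preconditioning.**

## I. Introduction

The Darwin model retains resistive, inductive, and capacitive effects while omitting radiation [2], [3]. Its finite element matrix is badly conditioned, and a stabilized formulation and a preconditioning technique were proposed in [4], [5]. Hiruma, Mifune, and Matsuo [1] explained the difficulty through the theory of nearly singular systems [6]. They proved that the smallest singular value is $O(\omega^2)$ and obtained a lower bound of order $\omega^{-2}$ for the condition number. From a limiting inequality, they also concluded that the diagonally scaled augmented system remains well conditioned as $\omega\to0$. These estimates are one-sided, and they do not quantify the effect of the mesh size or the conductivity.

We first sharpen both statements for a fixed mesh and fixed materials. When conductors are present, the condition number of the Darwin matrix grows like $\omega^{-3}$, with an explicit constant (Theorem 1). The diagonally scaled augmented system has exactly one singular value of order $\omega$ for each floating conductor (Theorem 2). Hence the stability conclusion of [1] holds precisely when there is no such conductor.

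We then give estimates that are uniform in the parameters. Theorem 3, the main result, bounds the condition number of the block-preconditioned augmented system by 30 for $\omega\le\omega_1/2$. At every frequency, it determines this condition number up to absolute factors. Theorem 4 treats piecewise constant conductivities with a Lipschitz layout on quasi-uniform meshes. It bounds $\omega_1$ from below and shows how to make diagonal scaling uniform in the conductivities at low frequencies. Section V shows that a frequency restriction is necessary for the uniform bound of Theorem 3.

Several ingredients come from earlier work. Low-frequency stable formulations of the full Maxwell equations are given in [7], [8], and [7] uses additional potentials that are constant on conductors. Scalings for electroquasistatic problems are studied in [9]. Robust real preconditioners are known for eddy currents [10] and for lossless mixed Maxwell systems at small wave numbers [11]. Separate preconditioning of the vector and scalar potentials is tested for eddy currents in [12]. For scalar diffusion, the small eigenvalues caused by highly conducting islands, and their deflation, are known from [13], [14]. To our knowledge, no bound uniform in the mesh, frequency, and conductivity has been proved for the indefinite Darwin system, in which all three effects are coupled.

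## II. Formulation

Let $G$ and $C$ be the discrete gradient and curl matrices, and let $[\nu],[\sigma],[\varepsilon]$ be the material matrices. Put

$$K=C^\top[\nu]C,\quad S=[\sigma],\quad M=[\varepsilon],\quad L=G^\top MG,\quad s=j\omega,\quad \omega>0.$$

The symmetrized Darwin matrix [1], [4] acts on the vector and scalar potentials $x=(a,\phi)$ and is

$$A=\begin{bmatrix}K+sS&(S+sM)G\\ G^\top(S+sM)&G^\top(S/s+M)G\end{bmatrix}.\tag{1}$$

Throughout, $K,S,M$ are real symmetric $n\times n$ matrices, $G$ is a real injective $n\times m$ matrix with $1\le m<n$, and

$$K\succeq0,\qquad S\succeq0,\qquad M\succ0,\qquad \operatorname{Ker}K=\operatorname{Ran}G.\tag{2}$$

These conditions hold, for example, for edge elements with zero boundary values on a Lipschitz polyhedron with connected boundary.

The gauge modes of the full Maxwell equations are the columns of $B=[-G^\top\ \ sI]^\top$. Multiplication gives $AB=[-\omega^2G^\top M\ \ 0]^\top$ and $B^\top AB=\omega^2L$. The augmented matrix of [1], with unknowns $(a,\phi,p)$, is

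$$A'=\Pi^\top A\Pi=\begin{bmatrix}K+sS&(S+sM)G&-\omega^2MG\\ G^\top(S+sM)&G^\top(S/s+M)G&0\\ -\omega^2G^\top M&0&\omega^2L\end{bmatrix},\qquad \Pi=[I\ \ B].\tag{3}$$

With $u=a+G\phi/s$, so that the electric field is $-su$, the bilinear form of $A$ is

$$\tilde x^\top Ax=\tilde u^\top(K+sS+s^2M)u-s^2\tilde a^\top Ma.\tag{4}$$

We write $|x|$ for the Euclidean norm, $|x|_X^2=x^*Xx$, and $L_\omega=G^\top(S/\omega+M)G$. The condition number $\kappa$ is the ratio of the largest singular value to the smallest nonzero one.

## III. Methodology

### A. Singular values of augmented systems

Let $\|x\|_*=|Y^{-1}x|$, where $Y$ is invertible. We call $\sigma_i^*(A)=\sigma_i(Y^\top AY)$ the singular values of $A$ relative to this norm. They do not depend on the choice of $Y$. The following is a singular value version of the fictitious space lemma [15].

**Lemma 1.** *Let $A$ be nonsingular, $\Pi$ any surjective matrix, and $D$ real symmetric positive definite. Suppose that*

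1. *$\|\Pi y\|_*^2\le c_2|y|_D^2$ for every $y$;*
2. *every $x$ can be written as $\Pi y$ with $|y|_D^2\le c_1\|x\|_*^2$.*

*Then the $i$th nonzero singular value of $D^{-1/2}\Pi^\top A\Pi D^{-1/2}$ lies in $[\sigma_i^*(A)/c_1,\ c_2\sigma_i^*(A)]$.*

*Proof.* The matrix $F=Y^{-1}\Pi D^{-1/2}$ has full row rank, and its singular values lie in $[c_1^{-1/2},c_2^{1/2}]$. Write $F=F_0V$ with $F_0$ square and $VV^*=I$. The matrix in question is $V^\top F_0^\top(Y^\top AY)F_0V$. The factors $V^\top$ and $V$ do not change the nonzero singular values. Each factor $F_0$ changes them by a ratio in $[c_1^{-1/2},c_2^{1/2}]$. ∎

### B. Separation of gauge and conduction modes

Choose real matrices $Q$ ($m\times m$) and $W$ ($n\times(n-m)$) such that

$$Q^\top LQ=I,\quad Q^\top G^\top SGQ=\Lambda=\operatorname{diag}(\lambda_i),\quad W^\top MW=I,\quad G^\top MW=0.$$

The $\lambda_i\ge0$ are the charge relaxation rates. For scalar materials, $\lambda_{\max}\le\max(\sigma/\varepsilon)$. By (2), $K_w=W^\top KW$ is positive definite. Every $x$ has unique coordinates $(w,q,\pi)$ with

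$$a=Ww+GQ\pi,\qquad u=Ww+GQq,\qquad \phi=sQ(q-\pi).$$

If $\lambda_i=0$, the $i$th column of $SGQ$ vanishes. Hence $Q^\top G^\top SW=\Lambda Z$, where $Z$ is taken to have zero rows for these indices. Completing the square gives

$$|u|_S^2=|w|_R^2+|q+Zw|_\Lambda^2,\qquad R=W^\top SW-Z^\top\Lambda Z\succeq0.$$

The field

$$v=(W-GQZ)w\tag{5}$$

minimizes the Joule loss $|v|_S^2$ over $Ww+\operatorname{Ran}G$. Among all minimizers, it has the least $M$-norm. It satisfies $|v|_K=|w|_{K_w}$, $|v|_S=|w|_R$, and $|v|_M^2=|w|^2+|Zw|^2$.

Define $0<\omega_1\le\omega_2\le\cdots$ as the eigenfrequencies of these stationary fields:

$$K_ww=\omega_i^2(I+Z^\top Z)w.\tag{6}$$

They do not change when $\sigma$ is multiplied by a positive constant. We set

$$\theta=\omega^2/\omega_1^2,\qquad \delta=\lambda_{\max}/\omega,\qquad N(\omega)=\#\{i:\omega_i<2\omega\}.$$

With $t=q+(\Lambda+s)^{-1}\Lambda Zw$, the form (4) becomes block diagonal:

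$$\tilde x^\top Ax=\tilde w^\top Tw+s\,\tilde t^\top(\Lambda+s)t-s^2\tilde\pi^\top\pi,\tag{7}$$

$$T=K_w+sR+s^2Z^\top\Lambda(\Lambda+s)^{-1}Z=K_w-H_e+jH_d.$$

The last term in the first expression for $T$ has the partial fraction form familiar from RC networks. The electric and dissipative parts are the positive semidefinite matrices

$$H_e=\omega^2Z^\top\Lambda^2(\Lambda^2+\omega^2)^{-1}Z,\qquad H_d=\omega R+\omega^3Z^\top\Lambda(\Lambda^2+\omega^2)^{-1}Z.$$

### C. Estimation in the energy norm

Put

$$H=K_w+\omega^2I+H_e+H_d,\qquad \hat T=H^{-1/2}TH^{-1/2},\qquad \Gamma=1/\sigma_{\min}(\hat T).$$

We call $\Gamma$ the resonance factor.

**Lemma 2.** *For every $\omega>0$, the matrices $T$ and $A$ are nonsingular, and*

$$1\le\Gamma\le1+(1+\theta)\min\left\{\frac1{(1-\theta)_+},\ 1+\delta\right\},\tag{8}$$

*where $1/(1-\theta)_+=\infty$ for $\theta\ge1$. At most $N(\omega)$ singular values of $\hat T$ are smaller than $3/\sqrt{34}$. In particular, $\Gamma<2$ if $\omega\le\omega_1/2$.*

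*Proof.* The Cauchy–Schwarz inequality gives $\|\hat T\|\le1$. Let $k,e,d$ be the quadratic forms of $K_w,H_e,H_d$ at $w$, so that $w^*Tw=k-e+jd$. Comparing diagonal entries gives $e\le\omega^2|Zw|^2$ and $e\le\delta d$. By (6),

$$\omega^2|w|^2+e\le\theta k,\qquad\text{hence}\qquad |w|_H^2\le(1+\theta)k+d.\tag{9}$$

Using $e\le\delta d$, we obtain

$$|w|_H^2\le(1+\theta)(k-e)+\big(1+(1+\theta)\delta\big)d.$$

If $\theta<1$, then $k-e\ge(1-\theta)k$, and therefore

$$|w|_H^2\le\frac{1+\theta}{1-\theta}(k-e)+d.\tag{10}$$

Both $|k-e|$ and $d$ are at most $|w^*Tw|$. Moreover, $|w^*Tw|\le|w|_H|Tw|_{H^{-1}}$. This proves (8), and $A$ is nonsingular by (7).

On the span of the eigenvectors of (6) with $\omega_i\ge2\omega$, inequalities (9) and (10) hold with $1/4$ in place of $\theta$. On this span, $|w|_H^2\le\frac53(k-e)+d\le\frac{\sqrt{34}}3|w^*Tw|$. Its codimension is $N(\omega)$, so the min–max principle gives the remaining claim. ∎

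From now on, we use the norm

$$\|x\|_*^2=|u|^2_{K+\omega S+\omega^2M}+\omega^2|\pi|^2.\tag{11}$$

**Lemma 3.** *All $\sigma_i^*(A)$ are at most $1$. At most $N(\omega)$ of them are smaller than $3/10$, and*

$$\frac{\sqrt2-1}{\Gamma}\le\sigma^*_{\min}(A)\le\frac{2+\sqrt2}{\Gamma}.$$

*Proof.* The form (4) equals $\tilde u^\top(K+sS)u+s^2\tilde q^\top q-s^2\tilde\pi^\top\pi$. Its modulus is at most $\|\tilde x\|_*\|x\|_*$, which proves the first claim.

Consider one component, with $\lambda=\lambda_i$, $z=(Zw)_i$, and $\zeta=\sqrt{\omega\lambda}\,|z|/|\lambda+s|$. Substituting $q_i=t_i-\lambda z/(\lambda+s)$ gives

$$\omega\lambda|q_i+z|^2+\omega^2|q_i|^2=\omega(\lambda+\omega)(|t_i|^2+\zeta^2)+2\operatorname{Re}\frac{\omega\lambda(s-\omega)\,\bar t_iz}{\lambda+s}.$$

The modulus of the last term is at most

$$2\sqrt2\,\omega\sqrt{\omega\lambda}\,|t_i|\zeta\le2^{-1/2}\omega(\lambda+\omega)(|t_i|^2+\zeta^2).$$

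The terms $\omega(\lambda+\omega)\zeta^2$ sum to $|w|^2_{H_e+H_d-\omega R}$. Consequently, $\|x\|_*^2$ lies between $1-2^{-1/2}$ and $1+2^{-1/2}$ times

$$|w|_H^2+\omega|t|^2_{\Lambda+\omega}+\omega^2|\pi|^2.$$

Relative to this last norm, the singular values of (7) are those of $\hat T$, the numbers $|\lambda_i+s|/(\lambda_i+\omega)\in[2^{-1/2},1]$, and $m$ ones. The smallest of them lies in $[2^{-1/2}/\Gamma,\,1/\Gamma]$. Apply Lemma 1 to the change of variables $(w,t,\pi)\mapsto x$, and use Lemma 2 together with $3/\sqrt{34}>0.3\,(1+2^{-1/2})$. ∎

### D. Stable splittings

For $\tau>0$, define the real positive definite matrix

$$D_\tau=\operatorname{diag}\big(K+\omega S+\tau M,\ \ L_\omega,\ \ \omega^2L\big).\tag{12}$$

**Lemma 4.** *For every $y$, we have $\|\Pi y\|_*^2\le3|y|^2_{D_{\omega^2}}$. Every $x$ can be written as $x=\Pi y_1=\Pi y_2$ with*

$$|y_1|^2_{D_{\omega^2}}\le3\|x\|_*^2,\qquad |y_2|^2_{D_{\omega_1^2}}\le(2+4\theta)\|x\|_*^2.$$

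*Proof.* Let $\alpha_1,\alpha_2,\alpha_3$ be the norms of the three blocks of $y=(a,\phi,p)$ with respect to $D_{\omega^2}$. For $\Pi y$, the field $u$ is $a+G\phi/s$ and the vector potential is $a-Gp$. Hence

$$\|\Pi y\|_*^2\le(\alpha_1+\alpha_2)^2+(\alpha_1+\alpha_3)^2\le3(\alpha_1^2+\alpha_2^2+\alpha_3^2).$$

Next, take $y_1=(u,0,\phi/s)$. Its last block contributes $\omega^2|q-\pi|^2\le2\omega^2(|q|^2+|\pi|^2)$, which gives the bound for $y_1$.

Finally, take $y_2=\big(v,\ sQ(q+Zw),\ -Q(\pi+Zw)\big)$, with $v$ as in (5). Put $k=|u|_K^2$. By (6), $\omega_1^2|v|_M^2\le k$, so

$$|y_2|^2_{D_{\omega_1^2}}\le2k+\omega|u|_S^2+\omega^2|q+Zw|^2+\omega^2|\pi+Zw|^2.$$

The last two terms sum to at most $2\omega^2(|q|^2+|\pi|^2)+4\theta k$. ∎

## IV. Application to Darwin Model

In Sections IV-A and IV-B, the mesh and materials are fixed and $\omega\to0$. The constants in these two subsections may depend on them.

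### A. Condition number of the Darwin matrix

Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $L\chi=\mu G^\top G\chi$. Let $g_1\ge\dots\ge g_r$ be the positive eigenvalues of $G^\top SG$.

**Theorem 1.** *The $m$ smallest singular values of $A$ are $\mu_i\omega^2(1+O(\omega^2))$. The $r$ largest are $g_i/\omega+O(1)$, and the other $n-r$ are of order one. If $r\ge1$, then*

$$\kappa(A)=\frac{g_1}{\mu_1\,\omega^3}\,\big(1+O(\omega)\big).$$

*Proof.* Put $X=\operatorname{diag}(W,Q)$. The matrix $[X\ \ BQ]$ is invertible, $X^\top AB=0$, and

$$\tilde T=X^\top AX=\begin{bmatrix}K_w+sW^\top SW&Z^\top\Lambda\\ \Lambda Z&I+\Lambda/s\end{bmatrix}.$$

The lower right block has an inverse of norm at most one. Its Schur complement is $T$, which tends to $K_w$. Thus $\tilde T^{-1}=O(1)$, and

$$A^{-1}=\omega^{-2}(BQ)(BQ)^\top+X\tilde T^{-1}X^\top=\omega^{-2}(BQ)(BQ)^\top+O(1).$$

The Gram matrix $(BQ)^*BQ=Q^\top(G^\top G+\omega^2I)Q$ is real. By the polar decomposition of $BQ$, the nonzero singular values of $(BQ)(BQ)^\top$ are therefore the eigenvalues of this Gram matrix, namely $\mu_i^{-1}+O(\omega^2)$.

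Weyl's perturbation inequality now gives the $m$ smallest singular values of $A$ and bounds the others from below. The same inequality, applied to $A=s^{-1}\operatorname{diag}(0,G^\top SG)+O(1)$, gives the $r$ largest and bounds the others from above. ∎

Thus the exponent in the upper bound for the smallest singular value in [1, (22)] is exact. The conduction block contributes one further power of $\omega^{-1}$ to $\kappa(A)$.

### B. Diagonally scaled augmented system

Call node $i$ conducting if $(G^\top SG)_{ii}>0$, and insulating otherwise. The columns of $SG$ at insulating nodes vanish. Let $f$ be the nullity of the submatrix of $G^\top SG$ on the conducting nodes. For lowest-order elements, $f$ is the number of floating conductors, that is, components of the closed conducting region that do not meet the Dirichlet boundary. The space

$$\mathcal F=\{\phi:\ SG\phi=0,\ (L\phi)_i=0\text{ at all insulating nodes}\}$$

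has dimension $f$, because the values at the conducting nodes determine the others.

**Theorem 2.** *Assume that $K$ has a positive diagonal, and let $\Delta$ be the diagonal of $A'$. For both $\Delta^{-1}A'$ and $|\Delta|^{-1/2}A'|\Delta|^{-1/2}$, exactly $f$ of the $n+m$ nonzero singular values are of order $\omega$, and the others are of order one. Hence $\kappa$ is bounded if $f=0$ and is of exact order $\omega^{-1}$ if $f\ge1$.*

*Proof.* The entries of $|\Delta|$ are of order $1$ on $a$, of order $\omega^{-1}$ on $\phi$ at conducting nodes, of order $1$ on $\phi$ at insulating nodes, and of order $\omega^2$ on $p$. By (3), both scaled matrices converge as $\omega\to0$.

The kernel of the limit of $\Delta^{-1}A'$ is described by

$$\phi\in\mathcal F,\qquad Ka+SG\phi=0,\qquad Lp=G^\top Ma.$$

Its dimension is $m+f$. Up to invertible diagonal factors, the limit of the symmetric scaling is block diagonal. Its blocks are $K$, the conducting submatrix of $G^\top SG$, the insulating submatrix of $L$, and $L$. Its nullity is also $m+f$. Since $A'$ has nullity $m$, exactly $f$ nonzero singular values tend to zero.

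For $\phi\in\mathcal F$, we have $A'(0,\phi,0)=(sMG\phi,L\phi,0)$, where $L\phi$ is supported on the conducting nodes. In either scaling, the image of this vector is $O(\omega)$ times its norm.

The kernel of $A'$ consists of the vectors $(G\chi,-s\chi,\chi)$. After scaling, their second block is $O(\omega^{1/2})$ times their first block. The angle between these two subspaces is therefore bounded away from zero. Applying the min–max principle to their sum shows that the $f$ small singular values are $O(\omega)$.

For the lower bound, let $(\rho_a,\rho_\phi,\rho_p)$ be in the range of $A'$. By adding a kernel vector, choose a preimage with $a=Ww$. Then

$$\tilde T(w,Q^{-1}\phi)=(W^\top\rho_a,Q^\top\rho_\phi),\qquad \omega^2Lp=\rho_p.$$

Thus $|a|+|\phi|=O(|\rho_a|+|\rho_\phi|)$ and $|p|=O(\omega^{-2}|\rho_p|)$. Inserting the orders of $|\Delta|$ shows that, in either scaling, the preimage is $O(\omega^{-1})$ times the image. ∎

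In particular, the right-hand side of [1, (24)] tends to zero when $f\ge1$, as the choice $(0,\phi)$ with $\phi\in\mathcal F$ shows. A few isolated singular values may delay a Krylov solver only slightly, so this does not conflict with the computations in [1].

### C. Uniform preconditioning of the augmented system

**Theorem 3.** *Assume (2), and let $\hat A=D_\tau^{-1/2}A'D_\tau^{-1/2}$, with $D_\tau$ as in (12).*

*(a) If $\omega\le\omega_1/2$ and $\omega^2\le\tau\le\omega_1^2$, then all nonzero singular values of $\hat A$ lie in $[1/10,\,3]$. Hence*

$$\kappa(\hat A)\le30.$$

*(b) For every $\omega>0$ and $\tau=\omega^2$,*

$$\Gamma/11\le\kappa(\hat A)\le22\,\Gamma,$$

*where $\Gamma$ satisfies (8). All but at most $N(\omega)$ nonzero singular values lie in $[1/10,\,3]$, and the exceptional ones lie in $[3/(22\Gamma),\,1/10)$.*

*Proof.* In both cases, Lemma 1 applies with $c_1=c_2=3$. The bound for $c_2$ follows from Lemma 4 and $\tau\ge\omega^2$. For $c_1$, use $y_1$ in case (b). In case (a), use $y_2$, noting that $\theta\le1/4$ and $\tau\le\omega_1^2$.

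By Lemma 3, the nonzero singular values of $\hat A$ are at most $3$, and at most $N(\omega)$ of them are below $1/10$. In case (a), $N(\omega)=0$. Lemma 3 also places the smallest one in

$$\left[\frac{\sqrt2-1}{3\Gamma},\ \frac{3(2+\sqrt2)}{\Gamma}\right].$$

The largest is at least $1$, because the last diagonal block of $\hat A$ is the identity. Finally, $9(1+\sqrt2)<22$ and $3(2+\sqrt2)<11$. ∎

Part (a) allows $\tau$ to remain fixed as $\omega\to0$, so the first block need not become nearly singular. By Lemma 1, the blocks may also be replaced by spectrally equivalent matrices. The bounds then change only by the equivalence constants.

These estimates yield a convergence rate. The real symmetric matrix

$$\begin{bmatrix}\operatorname{Re}\hat A&\operatorname{Im}\hat A\\ \operatorname{Im}\hat A&-\operatorname{Re}\hat A\end{bmatrix}$$

has eigenvalues $\pm\sigma_i(\hat A)$, and the augmented equations are consistent. Apply MINRES to this real form in exact arithmetic. As a residual polynomial in the variable $\lambda$, take the Chebyshev polynomial of degree $i$ in $\lambda^2$ for $[1/100,9]$. Multiply it by $1-\lambda^2/\sigma^2$ for each exceptional singular value $\sigma$. After $2(i+N(\omega))$ steps, the relative preconditioned residual is at most

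$$2\,(29/31)^i\,(22\Gamma)^{2N(\omega)}.$$

In case (a), this is independent of every parameter. In case (b), at a fixed frequency, (8) shows that the iteration count grows at most logarithmically when the conductivity is scaled up.

The implicit Euler method corresponds to real $s=\omega=1/\Delta t$ in (1). In this case, (4) is the direct sum of $|u|^2_{K+sS+s^2M}-s^2|w|^2$ and $-s^2|\pi|^2$. Since $s^2|w|^2\le\theta|u|_K^2$, all $\sigma_i^*(A)$ lie in $[(1+\theta)^{-1},1]$. The proof of Lemma 4 is unchanged. Thus $\tau=s^2$ gives $\kappa(\hat A)\le9(1+\theta)$ for every time step.

### D. Mesh dependence and conductor unknowns

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary, divided into connected polyhedral subdomains $\Omega_1,\dots,\Omega_J$. Assume that $\sigma=\gamma_\ell$ on $\Omega_\ell$, numbered so that $\gamma_1\ge\dots\ge\gamma_J\ge0$. Assume also that $\varepsilon$ and $\nu$ lie between fixed positive bounds.

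We use lowest-order edge and nodal elements with zero boundary values. The tetrahedral meshes are shape regular and quasi-uniform, have size $h$, and resolve the subdomains. With $U_\ell=\overline\Omega_1\cup\dots\cup\overline\Omega_\ell$, our layout assumption is:

**(L)** For $\ell<J$, the set $U_\ell\cup(\mathbb R^3\setminus\Omega)$ is the closure of an open set with Lipschitz boundary.

This holds for every ordering of the conductivities if the interfaces are disjoint closed Lipschitz surfaces inside $\Omega$. It excludes checkerboard contacts.

Let $F_\ell$ be the component of $U_\ell$ that contains $\Omega_\ell$. Every component of any $U_\ell$ is one of these sets: choose the largest index of a subdomain contained in it. For each $F=F_\ell$ with $\ell<J$ that does not meet $\partial\Omega$, let $1_F$ be the nodal vector equal to one on $F$ and zero at all other nodes. Append the column $(0,1_F)$ to $\Pi$, and call the result $\Pi''$. This adds at most $J-1$ unknowns $\xi_F$. Put

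$$A''=\Pi''^\top A\Pi'',\qquad D=|\operatorname{diag}A''|.$$

**Theorem 4.** *Assume the setting above, including (L), and let $0<\omega\le\omega_{\max}$. There are constants $c,C>0$ such that*

*(a) $\omega_1\ge c$ and $N(\omega)\le C$;*

*(b) $c\,h^{-2}\le\kappa(D^{-1/2}A''D^{-1/2})\le C\,\Gamma h^{-2}$.*

*The constants depend on the geometry, the mesh regularity, the bounds for $\varepsilon$ and $\nu$, and $\omega_{\max}$. They do not depend on $h$, $\omega$, or the values $\gamma_\ell$. In particular, the condition number in (b) is of exact order $h^{-2}$ when also $\omega\le\omega_1/2$.*

*Proof.* We identify vectors with finite element functions, and $\|\cdot\|$ denotes an $L^2$ norm.

*Step 1: extension.* For every nodal function $\psi$ and every $\ell$, there is a nodal function $\psi_\ell$, with $\psi_J=\psi$, such that

$$\psi-\psi_\ell\text{ is constant on each component of }U_\ell,\qquad \|\psi_\ell\|_{H^1(\Omega)}\le C\|\nabla\psi\|_{U_\ell}.\tag{13}$$

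For $\ell=J$, this is the Poincaré inequality. For $\ell<J$, extend $\psi$ by zero and subtract its mean on each bounded component of the open set in (L). By the Poincaré inequality, the $H^1$ norm of the result on this set is at most $C\|\nabla\psi\|_{U_\ell}$. A bounded $H^1$ extension from this Lipschitz set [16] gives a function in $H_0^1(\Omega)$.

Now apply the $H^1$-stable Scott–Zhang interpolant [17]. Use boundary faces for the boundary nodes, and faces of elements in $U_\ell$ for the other nodes of $U_\ell$. The interpolant preserves the values on $U_\ell$, which proves (13). The constant in (13) is zero on any component that meets $\partial\Omega$.

*Step 2: proof of (a).* Write the field (5) as $v=v_0+\nabla\psi$, with $v_0=Ww$. For $\ell=1,\dots,J$, put $v'=v_0+\nabla\psi_{\ell-1}$, where $\psi_0=0$ and $U_0=\emptyset$. Then $v'-v$ is a discrete gradient that vanishes on $U_{\ell-1}$, and

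$$\|v'\|_\Omega\le C\big(\|v_0\|_\Omega+\|v\|_{U_{\ell-1}}\big).$$

If $\gamma_\ell>0$, the minimality of the Joule loss gives

$$\gamma_\ell\|v\|_{\Omega_\ell}^2\le\sum_{i\ge\ell}\gamma_i\|v\|^2_{\Omega_i}\le\sum_{i\ge\ell}\gamma_i\|v'\|^2_{\Omega_i}\le\gamma_\ell\|v'\|^2_\Omega.$$

If $\gamma_\ell=0$, then $v'$ has the same loss as $v$, and hence $|v|_M\le|v'|_M$. Induction on $\ell$ gives $|v|_M\le C|w|$, that is, $I+Z^\top Z\preceq CI$.

By the min–max principle, $\omega_i^2$ is therefore at least $c$ times the $i$th eigenvalue of $K_w$. Up to the bounds for $\varepsilon$ and $\nu$, these are the positive edge element eigenvalues of the empty cavity $\Omega$. They are bounded below uniformly in $h$, and they converge with multiplicity to the discrete spectrum of the cavity [18]. This proves (a) and also shows that $\theta\le C$.

*Step 3: upper bound in (b).* Within a factor $\sqrt2$, the entries of $D$ are the diagonal entries of $K+\omega S$, $L_\omega$, and $\omega^2L$, together with the numbers $|1_F|^2_{L_\omega}$. Each of these matrices is bounded by $C$ times its diagonal. Elementwise scaling also gives

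$$ch^{-2}M\preceq\operatorname{diag}K\preceq Ch^{-2}M,\qquad \operatorname{diag}S\preceq CS.$$

Lemma 4 therefore gives $c_2\le C$ in Lemma 1.

To estimate $c_1$, start from the splitting $y_2=(v,\psi,p)$ of Lemma 4. By (a) and the Poincaré inequality, the blocks $v$ and $p$ have squared $D$-norms at most $Ch^{-2}\|x\|_*^2$. Moreover, $|\psi|_{L_\omega}\le C\|x\|_*$. It remains to split $\psi$.

Put $\eta_\ell=\gamma_\ell/\omega+\inf\varepsilon$. By (13),

$$\eta_\ell\|\psi_\ell\|_{H^1(\Omega)}^2\le C|\psi|^2_{L_\omega}.\tag{14}$$

For $\ell<J$, the difference $\psi_{\ell+1}-\psi_\ell$ has a constant value $\xi_{\ell,F}$ on each component $F$ of $U_\ell$. This value is zero if $F$ meets $\partial\Omega$. Since the volume of $F$ is bounded below and $\eta_\ell\ge\eta_{\ell+1}$, (14) gives $\eta_{\ell+1}|\xi_{\ell,F}|^2\le C|\psi|^2_{L_\omega}$.

The gradient of $1_F$ vanishes on $U_\ell$, so $|1_F|^2_{L_\omega}\le C\eta_{\ell+1}h^{-2}$. Thus the coefficients $\xi_F=\sum_\ell\xi_{\ell,F}$ contribute at most $Ch^{-2}|\psi|^2_{L_\omega}$ to the squared $D$-norm.

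Let $\psi'=\psi-\sum_F\xi_F1_F$. At a node in $U_\ell\setminus U_{\ell-1}$, the sum telescopes and gives $\psi'=\psi_\ell$. All elements at this node lie in subdomains of index at least $\ell$. Its entry in $D$ is therefore at most $C\eta_\ell h$. By (14), the contribution of $\psi'$ is at most

$$C\sum_\ell\eta_\ell h^{-2}\|\psi_\ell\|_\Omega^2\le Ch^{-2}|\psi|^2_{L_\omega}.$$

Hence $c_1\le Ch^{-2}$, and Lemmas 1 and 3 give the upper bound.

*Step 4: lower bound in (b).* The smallest eigenvalue of $Lp=\varrho\,(\operatorname{diag}L)p$ satisfies $\varrho\le Ch^2$, as follows by interpolating a fixed smooth function. For a corresponding eigenvector, take $y=(0,0,p,0)$. Then $A''y=(-\omega^2MGp,0,\omega^2Lp,0)$, and

$$|A''y|^2_{D^{-1}}\le(C\omega^2h^2\varrho+\varrho^2)|y|_D^2\le Ch^4|y|_D^2.$$

Every kernel vector $z$ of $A''$ has $z_a=Gz_p$. The Poincaré inequality then gives $|z_p|_D\le C\omega|z_a|_D$, and consequently

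$$|y|_D\le|p-z_p|_D+C\omega|z_a|_D\le C|y-z|_D.$$

The smallest nonzero singular value of the scaled matrix is therefore at most $Ch^2$. The largest is at least $1$, because the diagonal entries have modulus one. ∎

Theorems 3(a) and 4(a) together give a frequency interval, independent of $h$ and of the conductivity values, on which the bound 30 holds.

## V. Analysis of Resonant Examples

To test (8), consider an algebraic model of a series RLC circuit:

$$K=\begin{bmatrix}k&0\\0&0\end{bmatrix},\quad M=I,\quad G=\begin{bmatrix}0\\1\end{bmatrix},\quad S=\lambda\begin{bmatrix}z^2&z\\z&1\end{bmatrix},\qquad k,\lambda,z>0.$$

Here $Z=z$, $R=0$, and $\omega_1^2=k/(1+z^2)$. At $\omega^2=k/z^2$, we have $\theta=1+z^{-2}$ and $|T|=z^2\omega^3/|\lambda+s|$. Therefore

$$\Gamma=\theta\,\frac{|\lambda+s|}{\omega}+\frac{\lambda(\lambda+\omega)}{\omega|\lambda+s|}\sim(1+\theta)\,\delta\qquad(\lambda\to\infty).$$

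Thus (8) is asymptotically exact for this model. Every $\theta>1$ occurs for some $z$. By Theorem 3(b), under assumption (2) alone, no bound for $\kappa(\hat A)$ depending only on $\omega/\omega_1$ can hold at any ratio above one. For every ratio below one, (8) supplies such a bound.

The same growth occurs on a fixed mesh at a resonance of the perfectly conducting limit. Replace $S$ by $\alpha S$ and let $\alpha\to\infty$. Then

$$T=K_w-\omega^2Z^\top Z+j\alpha\omega R+O(\alpha^{-1}).$$

Suppose that $0\ne w_0\in\operatorname{Ker}R$ satisfies $(K_w-\omega^2Z^\top Z)w_0=Ry$ for some $y$. This is the resonance condition in the limit. For $w=w_0+jy/(\alpha\omega)$, we obtain $Tw=O(\alpha^{-1})$. Since $H\succeq K_w$, it follows that $\Gamma\ge c\alpha$. Together with (8) and Theorem 3(b), this shows that $\kappa(\hat A)$ is of exact order $\alpha$.

The results of this study are analytical, and no numerical experiments were performed. They do not cover the incomplete Cholesky preconditioned COCG solver used in [1], and they do not estimate the cost of solving with the blocks in (12).

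## References

[1] S. Hiruma, T. Mifune, and T. Matsuo, "Estimation of condition number of quasi-static Darwin model," *IEEE Trans. Magn.*, vol. 60, no. 12, Art. no. 7002104, 2024; arXiv:2608.03380.

[2] S. Koch, H. Schneider, and T. Weiland, "A low-frequency approximation to the Maxwell equations simultaneously considering inductive and capacitive phenomena," *IEEE Trans. Magn.*, vol. 48, no. 2, pp. 511–514, 2012.

[3] M. Clemens et al., "Electromagnetic quasistatic field formulations of Darwin type," arXiv:2204.06286, 2022.

[4] H. Kaimori et al., "Low-frequency stabilized formulations of Darwin model in time-domain electromagnetic finite-element method," *IEEE Trans. Magn.*, vol. 60, no. 3, Art. no. 7400305, 2024.

[5] K. Yoshida, T. Mifune, T. Matsuo, H. Kaimori, A. Kameari, and T. Iwashita, "Efficient preconditioning technique for frequency domain finite element simulation of the Darwin model," *IEEE Trans. Magn.*, vol. 60, no. 3, Art. no. 7400404, 2024.

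[6] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, "Robust subspace correction methods for nearly singular systems," *Math. Models Methods Appl. Sci.*, vol. 17, no. 11, pp. 1937–1963, 2007.

[7] R. Hiptmair, F. Krämer, and J. Ostrowski, "A robust Maxwell formulation for all frequencies," *IEEE Trans. Magn.*, vol. 44, no. 6, pp. 682–685, 2008.

[8] M. Eller, S. Reitzinger, S. Schöps, and S. Zaglmayr, "A symmetric low-frequency stable broadband Maxwell formulation for industrial applications," *SIAM J. Sci. Comput.*, vol. 39, no. 4, pp. B703–B731, 2017.

[9] D. Balian, M. Merkel, J. Ostrowski, H. De Gersem, and S. Schöps, "Low-frequency stabilization of dielectric simulation problems with conductors and insulators," arXiv:2302.00313, 2023.

[10] M. Kolmbauer and U. Langer, "A robust preconditioned MinRes-solver for time-periodic eddy current problems," NuMa Report 2012-02, Johannes Kepler University Linz, 2012.

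[11] C. Greif and D. Schötzau, "Preconditioners for the discretized time-harmonic Maxwell equations in mixed form," *Numer. Linear Algebra Appl.*, vol. 14, pp. 281–297, 2007.

[12] S. Hiruma, T. Mifune, and T. Matsuo, "Electro-magnetic decoupling preconditioner for eddy current problems with external circuit coupling," arXiv:2608.03350, 2026.

[13] I. G. Graham and M. J. Hagger, "Unstructured additive Schwarz–conjugate gradient method for elliptic problems with highly discontinuous coefficients," *SIAM J. Sci. Comput.*, vol. 20, no. 6, pp. 2041–2066, 1999.

[14] C. Vuik, A. Segal, and J. A. Meijerink, "An efficient preconditioned CG method for the solution of a class of layered problems with extreme contrasts in the coefficients," *J. Comput. Phys.*, vol. 152, pp. 385–403, 1999.

[15] S. V. Nepomnyaschikh, "Mesh theorems on traces, normalizations of function traces and their inversion," *Soviet J. Numer. Anal. Math. Modelling*, vol. 6, pp. 223–242, 1991.

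[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970, ch. VI.

[17] L. R. Scott and S. Zhang, "Finite element interpolation of nonsmooth functions satisfying boundary conditions," *Math. Comp.*, vol. 54, pp. 483–493, 1990.

[18] R. Hiptmair, "Finite elements in computational electromagnetism," *Acta Numerica*, vol. 11, pp. 237–339, 2002, Sec. 4.
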